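# Strategic Thinking Can Destabilize Arbitrarily Slow Day-to-day Network Flow Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Xiao, Gu and Ye introduced Cognitive Hierarchy theory into day-to-day traffic dynamics. For the Network Tatonnement Process they found that accurate prediction leaves the local stability of an interior user equilibrium unchanged, and they conjectured that their stability findings extend to other regular dynamics. We show that this fails for every continuously differentiable switching rule that rests at equal costs and responds to cost differences at first order. However small the sensitivity $\gamma$, and even if it is predicted exactly, some network with $O(\log(1/\gamma))$ two-route origin–destination pairs, separable affine costs and a bounded cost Jacobian has an unstable interior user equilibrium. For two-route affine networks, a sufficient stability condition matches this example up to a constant factor. For the replicator and cumulative logit rules we construct networks on which flows oscillate forever, from an open set of initial states. The sensitivity can be arbitrarily small, the amplitude does not shrink with it, and naive or strategic travelers alone would converge. Both examples use states in which the traveler classes are strongly sorted across routes. In contrast, under separable Lipschitz costs and small sensitivities, the nonsmooth Smith dynamic converges globally for any number of thinking levels.

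**Keywords:** day-to-day traffic dynamics; cognitive hierarchy; replicator dynamic; cumulative logit; instability; permanent oscillation

## 1 Introduction

A deterministic user equilibrium (DUE) is a credible traffic forecast only if daily route adjustments lead to it. Under separable increasing link costs, the classical day-to-day models supply this justification (Smith 1984, Friesz et al. 1994, Sandholm 2010). In these models instability comes from overreaction. It disappears when travelers' sensitivity to cost differences is small relative to the slope of the costs.

Travelers also anticipate one another (He and Liu 2012, He and Peeta 2016). Shen et al. (2025) modeled this with the Cognitive Hierarchy (CH) theory of Camerer, Ho and Chong (2004). A 0-step traveler reacts to yesterday's costs with sensitivity $\gamma$. A higher-step traveler reacts to a forecast, obtained by simulating the lower steps with a predicted sensitivity $\hat\gamma$. For the Network Tatonnement Process (NTP) with positive class flows, they showed that a second or third level does not change the local stability threshold when $\hat\gamma=\gamma$. Their two-level criterion for $\hat\gamma\ne\gamma$ is also met whenever both sensitivities are small relative to the cost slope. They conjectured that their findings extend to other sufficiently regular models. Their candidates include the dynamic of Jin (2007) and the cumulative logit (CULO) model (Li et al. 2024).

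Earlier results make the conjecture plausible. CULO converges globally at small constant sensitivities (Li, Wang and Nie 2023). A population of 1-step CULO travelers with $\hat\gamma=\gamma$ follows the mirror-prox method of Nemirovski (2004). The cycles and chaos found for this rule in congestion games require large steps (Palaiopanos, Panageas and Piliouras 2017, Chotibut et al. 2020), as do those found for related rules by Piliouras et al. (2026). Ghosh (2026) obtains attracting cycles in continuous-time routing, but for best-responding users who each control a positive flow, with nonlinear or user-specific delays.

The conjecture is informal, so we test a weak reading of it: sensitivities that are small relative to the cost slope should make every interior DUE stable. We disprove this on networks with separable affine costs and two prescribed routes per origin–destination (OD) pair. There are two main results.

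First, the reading fails for every smooth rule in the sense of Definition 1, with any two or more levels (Proposition 2). On these networks, the worst-case safe value of $\hat\gamma$ shrinks by a factor of order $\min\{\kappa,\sigma\}^{-1/2}$ (Propositions 1 and 2). Here $\kappa$ is the condition number of the cost Jacobian, and $\sigma$ measures how strongly the classes are sorted across routes. The factor can be exponentially small in the number of OD pairs.

Second, the failure can be permanent. For the replicator and CULO rules, any mixture of 0-step and 1-step travelers can oscillate forever at arbitrarily small sensitivities (Proposition 4). This happens from an open set of strongly sorted initial states, on a network that depends on the parameters. That network has none of the non-DUE equilibria studied by Shen et al., and each class alone converges on it. So does the CH version of the nonsmooth Smith dynamic, at every depth (Proposition 6).

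The proofs use several known ideas. The first example combines the dependence of stability on adjustment speeds (Arrow and McManus 1958) with the unbounded sensitivity of multi-commodity equilibria (Englert, Franke and Olbrich 2010). The second uses the perturbation method of Pontryagin (1934), a slow–fast reduction in the manner of Tikhonov (1952), and replicator time averages (Hofbauer and Sigmund 1998). Its planar building block belongs to the family studied by Schuster et al. (1981). Ghosh (2026) also perturbs families of periodic orbits and represents coordinates by groups of two-route users.

Section 2 sets up the model. Sections 3, 4 and 5 treat smooth rules, imitative rules and the Smith rule, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Modeling Framework

### 2.1 Setups

In a *binary network*, each OD pair $i\in W$ has a demand $d_i\in(0,1]$ and two prescribed routes. Link costs are separable and affine, with nonnegative coefficients. Let $x_i$ be the aggregate flow on Route 1 of pair $i$. The *gap* $g_i(x)$ is the cost of Route 1 minus that of Route 2.

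The *signature* of link $a$ is a vector $\chi_a\in\{-1,0,1\}^W$. Its $i$-th entry is $1$ if only Route 1 of pair $i$ uses the link, $-1$ if only Route 2 does, and $0$ otherwise. If link $a$ has slope $\ell_a$, then
$$g(x)=Dx+g(0),\qquad D=\sum_a\ell_a\chi_a\chi_a^T.\tag{1}$$
Any signatures, nonnegative slopes and vector $g(0)$ can be realized. Lay out the links disjointly, join those on each route by private constant-cost links, and choose the constants accordingly.

We require $D$ to be positive definite, with largest eigenvalue $L$ and condition number $\kappa$. The aggregate DUE $x^*$ is then the unique feasible minimizer of $f(x)=\frac12x^TDx+g(0)^Tx$. These networks satisfy Assumption 1 of Shen et al. (2025).

We write $\|\cdot\|$ for the Euclidean norm, $\langle v,v'\rangle_M=v^TMv'$ and $\|v\|_M^2=\langle v,v\rangle_M$. A superscript $+$ marks the next day.

### 2.2 Flow update rules

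Consider a class with a share $u$ on Route 1 that expects a gap $g$. Its next share is $h(u,\gamma g)$, where $h:[0,1]\times[-1,1]\to[0,1]$ is the update rule. Any inertia is absorbed into $h$. We use the rule only where $|\gamma g|\le1$.

**Definition 1.** A rule is *smooth* if it is continuously differentiable on its closed domain, $h(u,0)=u$, and its *mobility* $m(u)=-\partial_sh(u,s)|_{s=0}$ is positive for $0<u<1$. We put $\bar m=\max m$.

Every smooth rule has
$$m(0)=m(1)=0,\tag{2}$$
because $h(0,\cdot)$ has a minimum and $h(1,\cdot)$ a maximum at $s=0$. The NTP is not smooth, since its projection has a kink.

**Definition 2.** A smooth rule is *imitative* if $h(u,s)=u-u(1-u)\,s\,\omega(u,s)$ with $e^{-|s|}\le\omega(u,s)\le e^{|s|}$.

The replicator rule has $\omega=1$. It is a discrete, demand-normalized form of the dynamic of Jin (2007). CULO with constant parameters is $h(u,s)=ue^{-s}/(1-u+ue^{-s})$, which is also imitative.

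### 2.3 Cognitive hierarchy levels

There are $K$ classes, with proportions $p^0,\dots,p^{K-1}>0$ in every OD pair. A *state* lists the shares $u_i^k$, and $x_i=d_i\sum_kp^ku_i^k$. Put $q_k^j=p^j/(p^0+\dots+p^{k-1})$ for $j<k$. For the rule $h$, the framework of Shen et al. (2025) gives forecasts $\pi^0=x$ and
$$\pi_i^k=d_i\sum_{j<k}q_k^j\,h\big(x_i/d_i,\ \hat\gamma g_i(\pi^j)\big)\quad(k\ge1),$$
and updates
$$u_i^{k,+}=h\big(u_i^k,\ \gamma g_i(\pi^k)\big).\tag{3}$$
A state is *interior* if all shares lie in $(0,1)$. An interior state with $g(x)=0$ is a fixed point, which we call an *interior DUE*.

## 3 Smooth CH Dynamics

### 3.1 Jacobian matrix

For a smooth rule and a given state, define the diagonal matrices
$$M=\operatorname{Diag}\big(d_im(x_i/d_i)\big),\qquad N^k=\operatorname{Diag}\big(d_ip^km(u_i^k)\big),\qquad N=\sum_kN^k.$$
The entry $M_i$ is the mobility that strategic travelers attribute to pair $i$, and $N_i$ is its true mobility. Both are at most $\bar m$.

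The *sorting index* of an interior state is $\sigma=\max\{1,\max_iM_i/N_i\}$. It equals 1 if all classes split alike. By (2), it is large if the classes of some pair sit almost entirely on different routes.

**Fact 1.** At an interior DUE, let
$$J_0=I,\qquad J_k=I-\hat\gamma DM\sum_{j<k}q_k^jJ_j,\qquad B=\sum_kN^kJ_kD.$$
As the state approaches this DUE, the deviation $\xi=x-x^*$ satisfies
$$\xi^+=(I-\gamma B)\xi+o(\|\xi\|),\qquad u^{k,+}-u^k=O(\|\xi\|).\tag{4}$$
In the coordinates $(x,u^1,\dots,u^{K-1})$, the Jacobian is block triangular with diagonal blocks $I-\gamma B$ and $I$.

*Proof.* We have $h(u,s)=u-m(u)s+o(s)$ uniformly in $u$. Induction on $k$ gives $g(\pi^k)=J_kD\xi+o(\|\xi\|)$. Substitute this into (3) and sum over the classes. ∎

### 3.2 Stability around the DUE

With one class, $B=ND$ has its eigenvalues in $(0,\bar mL]$. An interior DUE is then stable whenever $\gamma\bar mL<2$. With more classes we have the following guarantee.

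**Proposition 1.** *Consider a smooth rule, any $K$ and any proportions. An interior DUE of a binary network is locally stable if*
$$\gamma\bar mL\le1\qquad\text{and}\qquad\hat\gamma\bar mL\le\frac1{6\sqrt{\min\{\kappa,\sigma\}}}.$$

*Proof.* See Appendix B. ∎

For no smooth rule can the second condition be improved by more than a constant factor.

**Proposition 2.** *Fix a smooth rule, $K\ge2$ and the proportions. There is a constant $C$ such that, for every $\hat\gamma\in(0,1/(24\bar m)]$, some binary network has the following properties.*

*(i) It has at most $2\log_2(1/\hat\gamma)+C$ OD pairs, unit demands, link slopes in $\{0,1\}$, and $L\le12$.*

*(ii) It has an interior DUE with $\max\{\kappa,\sigma\}\le C\hat\gamma^{-2}$ that is unstable for every $\gamma>0$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Since $\gamma$ is arbitrary, Proposition 2 covers exact prediction, over-prediction and under-prediction. All class flows are positive, as in the NTP results of Shen et al. (2025). By Proposition 1, the weak reading of their conjecture does hold at unsorted equilibria of binary networks, where $\sigma=1$.

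**Example 1.** Take an imitative rule and $p^0=p^1=1/2$. Appendix C gives a network with 43 OD pairs and an interior DUE that is unstable at $\gamma=\hat\gamma=2\times10^{-5}$. Without strategic travelers, the DUE of this network is stable for every $\gamma<2/3$.

## 4 CH-Imitative Dynamic

A trajectory that leaves an unstable DUE might return to the same aggregate flow with a different split among the classes. We now show that trajectories may instead never settle. Throughout this section the rule is imitative and $K=2$. Slow adjustment is expressed by the condition
$$\max\{\gamma,\hat\gamma\}\cdot\max\Big\{L,\ \max_x\|g(x)\|_\infty\Big\}\le\varepsilon,\qquad0<\varepsilon\le\tfrac1{16}.\tag{5}$$

### 4.1 Mixed prediction-based equilibria

A *mixed prediction-based equilibrium* (MPE) is a state in which each class uses only routes that are cheapest under its own forecast. This is the variational characterization of Shen et al. (2025). Imitative rules also have boundary rest points at which a cheaper route is unused, and these are not MPE.

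**Proposition 3.** *Suppose that a binary network satisfies (5).*

*(i) Every MPE is a DUE.*

*(ii) If all travelers are 0-step, or all are 1-step and use the forecast $\pi^1$ with $q_1^0=1$, then the flow converges to $x^*$ from every interior state.*

*Proof.* See Appendix D. ∎

### 4.2 Permanent oscillation

**Proposition 4.** *Fix an imitative rule, proportions $p^0,p^1>0$, sensitivities $\gamma,\hat\gamma>0$ and $\varepsilon\in(0,1/16]$. There is a binary network that satisfies (5), whose DUE uses every route, and that has a nonempty open set of interior initial states with the following property. From each of these states, at least two thirds of the OD pairs satisfy*
$$\limsup_{t\to\infty}\frac{x_i^{(t)}}{d_i}-\liminf_{t\to\infty}\frac{x_i^{(t)}}{d_i}\ \ge\ (1-\varepsilon)\min\{p^0,p^1\}.$$

*Proof.* See Appendix E. ∎

With equal proportions, almost half of the demand of these pairs moves back and forth forever.

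**Remark 2.** The mechanism starts from a pair whose two classes sit on different routes. Such a pair hardly moves. A 1-step traveler sees only its aggregate split and expects it to react, so she underrates the congestion on its links.

We tie many other pairs into a *convoy* that moves as a unit. In the convoy, 1-step travelers enter such a link as 0-step travelers leave it. The true cost incentives cancel, and the forecast error drives the convoy. Two convoys then push each other around a cycle.

The free-flow times are tuned so that, on average over the cycle, each class in a sorted pair regards its own route as cheaper. The oscillation therefore maintains the sorting that causes it.

### 4.3 Cost gaps along a trajectory

The gaps along these oscillations are small. For CULO, small average gaps are unavoidable.

**Proposition 5.** *Consider CULO with $K=2$ on a binary network that satisfies (5) and whose DUE uses every route. From every interior state,*
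$$\limsup_{T\to\infty}\frac1{T|W|}\sum_{t<T}\|g(x^{(t)})\|^2\le\Big(\frac{\hat\gamma L^2}2\Big)^2.$$

*Proof.* We use the standard relative entropy argument. Write $g=g(x)$ and $g'=g(\pi^1)$. Since $|h(u,s)-u|\le|s|/4$, we have $\|g'-g\|\le\hat\gamma L\|g\|/4$. For the binary relative entropy, Hoeffding's lemma gives
$$\mathrm{KL}(a\,\|\,h(u,s))-\mathrm{KL}(a\,\|\,u)=as+\ln(1-u+ue^{-s})\le(a-u)s+s^2/8.$$
Let $\Psi=\sum_{i,k}d_ip^k\,\mathrm{KL}(x_i^*/d_i\,\|\,u_i^k)\ge0$. Using $(x-x^*)^Tg\ge\|g\|^2/L$ and (5), we obtain
$$\Psi^+-\Psi\le-\frac\gamma{2L}\|g\|^2+\frac{\gamma\hat\gamma L}4\sqrt{|W|}\,\|g\|.$$
Sum over the days and apply the Cauchy–Schwarz inequality. ∎

Nearly equal route costs are thus compatible with large permanent swings in the flows.

## 5 CH-Smith Dynamic

Under the rule of Smith (1984), a traveler can move to a route that nobody in her class uses. This removes the effect of sorting.

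In this section the network is general, with demands at most 1 and at most $R$ routes per OD pair. The vectors $x^k$ and $x=\sum_kx^k$ now list all route flows. The route cost vector $c(x)$ is the gradient of a continuously differentiable function $f$, as it is for continuous separable link costs. Let $\bar Q$ subtract the mean within each OD pair. Assume that $\bar Qc$ is $L'$-Lipschitz on the feasible set.

With $r$ and $s$ ranging over the routes of one OD pair, put
$$F_r(y,c)=\sum_s\big(y_s[c_s-c_r]_+-y_r[c_r-c_s]_+\big).$$
The CH-Smith dynamic is
$$\pi^k=x+\hat\gamma\sum_{j<k}q_k^jF\big(x,c(\pi^j)\big),\qquad x^{k,+}=x^k+\gamma F\big(x^k,c(\pi^k)\big).$$
To keep flows nonnegative, assume that $\max\{\gamma,\hat\gamma\}\sum_s[c_r-c_s]_+\le1$ for every route and every feasible flow.

**Proposition 6.** *Under these assumptions, let $\max\{\gamma,\hat\gamma\}\le1/(8RL')$. For any $K$, any proportions and any initial state, the distance from the aggregate flow to the DUE set tends to zero.*

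*Proof.* See Appendix F. ∎

**Remark 3.** A binary network has $R=2$ and $L'=L/2$, so (5) implies all the hypotheses. The CH-Smith dynamic therefore converges globally on the networks of Proposition 4, with the same sensitivities and proportions.

## 6 Conclusions and Future Research

The stability findings for the CH-NTP dynamic do not extend to any smooth rule that rests at equal costs and has positive interior mobility. Such a rule immobilizes a class that is concentrated on one route, and a forecast based on aggregate flows cannot detect this. On binary networks, the worst-case loss in local stability is of order $\min\{\kappa,\sigma\}^{-1/2}$. For imitative rules, the forecast error can sustain large oscillations at arbitrarily small sensitivities.

Three questions remain open. First, our trajectories start strongly sorted, and we do not know whether slow adjustment can produce such sorting from identical initial splits. Second, the proof of Proposition 4 gives no explicit bound on the network size, whereas logarithmic size suffices for local instability. Third, Proposition 1 covers two routes per pair, and the sharp condition for larger route sets is unknown.

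## Appendix A. Definitions and theorems on stability

A fixed point is *locally stable* if trajectories that start sufficiently near it remain in any prescribed neighborhood. Otherwise it is *unstable*. A planar periodic orbit is *hyperbolic and attracting* if its return map has derivative in $(0,1)$. We use two standard results.

**Theorem A.1** (see Elaydi 2005). A fixed point of a $C^1$ map in finite dimensions is unstable if its Jacobian has an eigenvalue of modulus greater than 1.

**Theorem A.2** (see Chicone 2006). A hyperbolic attracting periodic orbit of a smooth planar vector field attracts a compact neighborhood uniformly. If the field depends smoothly on parameters, then for nearby parameter values there is a unique nearby periodic orbit. It is hyperbolic and attracting, and both the orbit and its period depend smoothly on the parameters.

## Appendix B. Proof of Proposition 1

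By induction, $J_k=I+\sum_{r=1}^kc_{kr}(-\hat\gamma DM)^r$ with $c_{kr}\in[0,1]$. Hence
$$B=N(I+E)D,\qquad E=\sum_{r\ge1}\Theta_r(-\hat\gamma DM)^r,$$
where each $\Theta_r$ is diagonal with entries in $[0,1]$. Put $\hat s=\hat\gamma\bar mL\le1/6$, so that $\sum_{r\ge1}\hat s^r\le6\hat s/5$. Let $\xi\ne0$, $g=D\xi$ and $\xi'=(I-\gamma B)\xi$.

Suppose that $\kappa\le\sigma$. Then $\|E\|\le1/(5\sqrt\kappa)$. Also $\|g\|^2\le L\,\xi^Tg$ and $\|\xi\|\|g\|\le\sqrt\kappa\,\xi^Tg$. Therefore
$$\|\xi'\|_{N^{-1}}^2-\|\xi\|_{N^{-1}}^2=-2\gamma\xi^T(I+E)g+\gamma^2\|(I+E)g\|_N^2\le\gamma\Big(-\frac85+\frac{36}{25}\Big)\xi^Tg<0.$$

Suppose instead that $\sigma\le\kappa$. We have $\|(\hat\gamma DM)^rg\|_N\le\hat s^r\|g\|_M\le\hat s^r\sqrt\sigma\|g\|_N$, so $\|Eg\|_N\le\|g\|_N/5$. Therefore
$$\|\xi'\|_D^2-\|\xi\|_D^2\le-2\gamma\langle g,(I+E)g\rangle_N+\gamma^2\bar mL\|(I+E)g\|_N^2\le\gamma\Big(-\frac85+\frac{36}{25}\Big)\|g\|_N^2<0.$$

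In both cases $I-\gamma B$ is a strict contraction in some norm. By (4), $\xi$ decays geometrically while the state is near the DUE, and the total movement of the shares is $O(\|\xi^{(0)}\|)$. A trajectory that starts sufficiently near the DUE therefore stays near it. ∎

## Appendix C. Proof of Proposition 2

Let $m_*>0$ be the minimum of $m$ on $[p^0/2,p^0]$, and let $\nu=\min\{p^0,p^1\}\,m(1/2)$. Let $r$ be the least integer with $\hat\gamma m_*2^r\ge2$. Then $r\ge1$ and $2^r<4/(\hat\gamma m_*)$.

**The network.** Take $2r+3$ pairs of unit demand, named $a_0,\dots,a_r,b_0,\dots,b_r$ and $s$. Take $2r+3$ links of slope 1. Written as linear forms in variables with the same names, their signatures are
$$a_j-b_j\ \ (0\le j\le r),\qquad a_{j+1}-a_j-b_j\ \ (0\le j<r),\qquad a_0+a_r-b_r+s,\qquad s.$$
Let $X$ be the square matrix with these rows, so that $D=X^TX$. Each row has at most four nonzero entries and each column at most three, which gives $L\le12$. Writing $z=a_r$, we have $D_{zz}=3$ and $D_{zs}=1$.

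Suppose that all the forms have absolute value at most 1. Then
$$|s|\le1,\qquad|a_0|\le3,\qquad|b_j|\le|a_j|+1,\qquad|a_{j+1}|\le2|a_j|+2.$$
It follows that $|a_j|,|b_j|\le5\cdot2^j$. Thus $X$ is invertible, and these bounds apply to the $\ell_1$ norms of the corresponding rows of $X^{-1}$. Consequently
$$\operatorname{tr}D^{-1}\le1+50\sum_{j=0}^r4^j\le67\cdot4^r.\tag{C.1}$$
Row $s$ of $X^{-1}$ is the unit vector of the last link. Column $s$ of $D^{-1}=X^{-1}X^{-T}$ is therefore found by setting the last form to 1 and the others to 0. The solution is $s=1$ and $a_j=b_j=-2^j$, so
$$(D^{-1})_{ss}=1,\qquad(D^{-1})_{sz}=-2^r.\tag{C.2}$$

**The state.** In pair $z$, give class 1 the share $1/2$. In pair $s$, give class 0 a share $u\in[1/2,1)$ with $p^0m(u)=\nu4^{-r}/135$. Such a share exists by (2) and continuity. In every other pair, give class 0 the share $1/2$. For now, set all remaining shares to zero.

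Then $N_s=\nu4^{-r}/135$, $M_s\ge m_*$, and $N_i\ge\nu$ for $i\ne s$. By (2), the formula for $B$ in Fact 1 reduces to
$$B=N(I-\hat\gamma e_ze_z^TDM)D.$$
Since $3\hat\gamma M_z\le1/8$, the Sherman–Morrison formula applies and gives
$$N_i(B^{-1})_{ii}=(D^{-1})_{ii}+\frac{\hat\gamma M_iD_{zi}(D^{-1})_{iz}}{1-3\hat\gamma M_z}.$$
For $i=s$, (C.2) shows that the right side is at most $1-\hat\gamma m_*2^r\le-1$. Summed over $i$, the absolute values of the right sides are at most
$$\operatorname{tr}D^{-1}+2\hat\gamma\bar mL\|D^{-1}\|\le2\operatorname{tr}D^{-1}.$$
With (C.1), we obtain
$$\operatorname{tr}B^{-1}\le-\frac{135\cdot4^r}\nu+\frac{134\cdot4^r}\nu<0.$$

Now replace the zero shares by small positive ones. The trace stays negative by continuity. Choose $g(0)$ so that the gaps vanish at this state, which makes it an interior DUE.

Since $\operatorname{tr}B^{-1}<0$, some eigenvalue $\lambda$ of $B$ has negative real part. Then $|1-\gamma\lambda|>1$ for every $\gamma>0$, and Theorem A.1 gives instability. Finally, $\kappa\le12\cdot67\cdot4^r$ and $\sigma\le135\,\bar m\,4^r/\nu$. Both are $O(\hat\gamma^{-2})$. ∎

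## Appendix D. Proof of Proposition 3

Write $g=g(x)$ and $g'=g(\pi^1)$. The entries of $M$ are at most $1/4$, so $\|DMv\|_M\le\frac L4\|v\|_M$ for every $v$. By (5), every factor $\omega$ that occurs is within $0.07$ of 1. We have $g'=g-\hat\gamma DM\hat\Omega g$, where $\hat\Omega$ is a diagonal matrix of such factors. Hence
$$\|g'-g\|_M\le\|g\|_M/32.$$

(i) Suppose that $Mg\ne0$ at an MPE. Then $\langle g,g'\rangle_M>0$, so some pair has $M_i>0$ and $g_ig_i'>0$. Both classes of that pair use the same single route. This forces $M_i=0$, a contradiction. Thus $Mg=0$ and $g'=g$, and the MPE is a DUE.

(ii) Here $x^+=x-\gamma Mv$, where $v=\Omega g$ or $v=\Omega g'$ for a diagonal matrix $\Omega$ of factors $\omega$. In both cases $\|v-g\|_M\le\|g\|_M/8$, so
$$f(x^+)-f(x)\le-\gamma\langle g,v\rangle_M+\frac{\gamma^2L}8\|v\|_M^2\le-\frac\gamma2\|g\|_M^2.$$
The steps therefore tend to zero, and every limit point satisfies $Mg=0$. By strict convexity, the relative interior of each face of the feasible box contains at most one such point. Hence the trajectory converges.

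If the limit were not the DUE, some route with limiting flow zero would be strictly cheaper under both $g$ and $g'$. Its flow is positive and would eventually increase every day, which is impossible. ∎

## Appendix E. Proof of Proposition 4

Write $p=p^0$ and $q=p^1$. Two rescalings leave the evolution of the shares unchanged:

- multiplying all costs by a constant and dividing $\gamma$ and $\hat\gamma$ by it;
- multiplying all demands by a constant and dividing all slopes by it.

It therefore suffices to treat all sufficiently small $\gamma$ and $\hat\gamma$. We may also allow demands above 1, provided that the demands, $L$ and $\max_x\|g(x)\|_\infty$ are bounded in terms of $p$ alone.

The indices $j$ and $l$ range over $\{1,2\}$. Angle brackets $\langle\cdot\rangle$ denote the time average over a periodic orbit.

### E.1 A planar cycle

**Lemma E.1.** *There is an integer $2\times2$ matrix $A$, with $A-I$ invertible, such that*
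$$\dot y_j=(1-y_j^2)\big((Ay)_j-y_j\big)\tag{E.1}$$
*has a hyperbolic attracting periodic orbit in $(-1,1)^2$. The orbit is symmetric under $y\mapsto-y$, and each $y_j$ exceeds $1-\varepsilon$ somewhere on it.*

*Proof.* Put $y_j=\tanh\theta_j$, so that (E.1) reads $\dot\theta=(A-I)y$. Consider first
$$\dot\theta_1=-2y_2+\eta y_1,\qquad\dot\theta_2=y_1-\tfrac12\eta ry_2.$$
The function $\mathcal H=\ln\cosh\theta_1+2\ln\cosh\theta_2$ satisfies $\dot{\mathcal H}=\eta(y_1^2-ry_2^2)$. For $\eta=0$, each level curve $\mathcal H=E>0$ is a periodic orbit. Let $I_j(E)$ be the integral of $y_j^2$ over one period. The ratio $I_1/I_2$ is real-analytic in $E$.

As $E\to0$, the ratio tends to 2, by linearization. As $E\to\infty$, the period diverges, while the time per period in any fixed strip $|\theta_j|\le C$ stays bounded. The ratio then tends to 1. It is thus nonconstant, and its derivative is nonzero at some arbitrarily large $E_0$. Take $E_0$ so large that each $y_j$ exceeds $1-\varepsilon$ on that level curve, and set $r=I_1(E_0)/I_2(E_0)$.

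Parametrize the positive $\theta_1$-axis by $E$. Near $E_0$, the return map is
$$E\mapsto E+\eta\big(I_1(E)-rI_2(E)\big)+O(\eta^2)$$
in the $C^1$ sense, and $I_1-rI_2$ has a simple zero at $E_0$. For small $\eta$ of the appropriate sign, there is therefore a locally unique hyperbolic attracting orbit near the level curve. It is symmetric because the vector field is odd.

By Theorem A.2, these properties survive a small change that makes the four coefficients rational. The coefficient matrix remains invertible. Rescaling time makes it integral. ∎

Define
$$M^0(y)=(1+y)\Big(1-\frac{p(1+y)}2\Big),\qquad M^1(y)=(1+y)\Big(1-\frac{q(1+y)}2\Big).$$
Odd moments vanish on the symmetric orbit, so
$$H_j:=\langle y_jM^1(y_j)\rangle=p\langle y_j^2\rangle>0.$$
Fix $\beta\in(0,1/32]$ such that $2\beta H_j<H_l$ for all $j$ and $l$. Put
$$\mu=\frac{\hat\gamma\beta^2}{2(1+2\beta)},\qquad\zeta=\frac{\hat\gamma(1+2\beta)}4.$$

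### E.2 The network

The network depends on a vector $c\in\mathbb R^2$, chosen in E.3, and on a large integer $n$, chosen last. Its OD pairs form the groups below. The last two columns name the shares that will oscillate (*active*) and those that will stay near zero (*dormant*).

| Group | Number of pairs | Demand | Reference flow $x^\circ$ | Active | Dormant |
|---|---|---|---|---|---|
| $P_j$ | $n$ | $2/p$ | $1$ | $u^0$ | $u^1$ |
| $Q_j$ | $n$ | $2/q$ | $1$ | $u^1$ | $u^0$ |
| $R_{jl}$ | $\lvert A_{jl}\rvert$ | $2/p$ | $1$ | $u^0$ | $u^1$ |
| $S_j$ | $n$ | $1/(pq)$ | $1/p$ | none | $u^0$ and $1-u^1$ |

Convoy $l$ is $C_l=P_l\cup Q_l\cup R_{1l}\cup R_{2l}$. There are three kinds of congestible links.

1. Every two pairs $i,i'$ of a convoy $C_l$ share a link with signature $e_i-e_{i'}$ and slope $1/|C_l|$.
2. For each $j$ there is a link of slope $\beta/n$. Its signature $\chi_j$ is $1$ on $Q_j\cup S_j$, $-1$ on $P_j$, $\operatorname{sgn}A_{jl}$ on $R_{jl}$, and $0$ elsewhere.
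3. Every pair $i$ has a link with signature $e_i$ and slope $\mu/n$.

Let $\Pi$ subtract the mean on each convoy and vanish on $S_1\cup S_2$. Put $\Xi=\frac\beta n\sum_j\chi_j\chi_j^T$ and $\xi=x-x^\circ$. We choose the constant costs so that
$$g(x)=D\xi+\frac\beta n\sum_jc_j\chi_j,\qquad D=\Pi+\Xi+\frac\mu nI.\tag{E.2}$$
The matrix $D$ is positive definite. For large $n$ we have $\|\Xi\|_\infty\le1/8$ and $L\le\|D\|_\infty\le3$. The gaps are then bounded in terms of $p$, as required.

We check that the DUE uses every route. Let $\xi^*$ solve $g=0$. Taking the inner product of (E.2) with $\xi^*$ gives
$$n\|\Pi\xi^*\|^2+\mu\|\xi^*\|^2=-\beta\sum_j(\chi_j^T\xi^*)(\chi_j^T\xi^*+c_j)\le\beta\|c\|^2/4.$$
By symmetry, $\xi^*$ is constant on each $P_j$, $Q_j$ and $S_j$, so it is $O(n^{-1/2})$ there. The bound on $\Pi\xi^*$ extends this estimate to the groups $R_{jl}$. Thus $x^\circ+\xi^*$ is strictly feasible for large $n$, and it is the DUE.

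### E.3 The reduced system

With $M^0$ and $M^1$ evaluated at $y_j$, define the following functions of $y\in[-1,1]^2$:
$$z=Ay+c,\qquad w_j=\frac{z_j+\zeta(M^1-M^0)y_j}{1-2\mu-\zeta(M^1+M^0)},\qquad\Lambda_j=\frac{\beta(2\mu w_j+z_j)}{1+2\beta},$$
$$U_j=\frac\mu2\big[M^1\cdot(y_j+w_j)-M^0\cdot(y_j-w_j)\big],\qquad V_j=2U_j+\Lambda_j.$$
They are smooth for small $\hat\gamma$. The definition of $w_j$ is chosen so that
$$2\mu w_j=\hat\gamma(U_j+\beta V_j).\tag{E.3}$$
The reduced system is
$$\dot y_j=(1-y_j^2)(w_j-y_j).\tag{E.4}$$
At $\hat\gamma=0$ and $c=0$, it coincides with (E.1). By Theorem A.2, its periodic orbit and the averages over it depend smoothly on $(c,\hat\gamma)$ near zero.

For any continuous $\psi$, the product $\psi(y_j)(w_j-y_j)$ is the time derivative of a function of $y_j$. Hence
$$\langle\psi(y_j)(w_j-y_j)\rangle=0.\tag{E.5}$$
At $\hat\gamma=0$ we have $w=z$, and (E.5) gives $\langle z\rangle=\langle y\rangle=-(A-I)^{-1}c$. The map $c\mapsto\langle\Lambda\rangle$ is then linear and invertible. By the implicit function theorem, we can choose $c=c(\hat\gamma)$, tending to 0 with $\hat\gamma$, such that
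$$\langle\Lambda_1\rangle=\langle\Lambda_2\rangle=\hat\gamma^3.$$
Applying (E.5) again gives, as $\hat\gamma\to0$,
$$\langle U_j\rangle=\mu\langle y_jM^1(y_j)\rangle=\mu\big(H_j+o(1)\big),\qquad\langle V_j\rangle=2\mu\big(H_j+o(1)\big).\tag{E.6}$$

Next define vectors $\rho^\circ(y)$, $G(y)$ and $G'(y)$, constant on each group, by the following table. On $R_{jl}$, the upper sign applies when $A_{jl}>0$.

| Group | $\rho^\circ$ | $G$ | $G'-G$ |
|---|---|---|---|
| $P_j$ | $\Lambda_j-\mu w_j$ | $\mu(y_j-w_j)$ | $\hat\gamma(U_j+\beta V_j)$ |
| $Q_j$ | $\mu w_j-\Lambda_j$ | $\mu(y_j+w_j)$ | $-\hat\gamma(U_j+\beta V_j)$ |
| $R_{jl}$ | $-\mu w_l\mp\Lambda_j$ | $\mu(y_l-w_l)$ | $\hat\gamma(U_l\mp\beta V_j)$ |
| $S_j$ | $0$ | $\Lambda_j$ | $-\hat\gamma\beta V_j$ |

We show in E.4 that $G/n$ and $G'/n$ approximate the gaps expected by classes 0 and 1. The table has two properties.

First, by (E.3), the entry seen by the active class equals $\mu(y_l-w_l)$ throughout convoy $l$. This entry is $G'$ on $Q_l$ and $G$ on the rest of the convoy.

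Second, every dormant share is at a disadvantage on average. Attach to it the function $Z=G$ if the share is $u^0$, $Z=G'$ if it is $u^1$, and $Z=-G'$ if it is $1-u^1$. By (E.5),
$$\langle Z\rangle=\begin{cases}\hat\gamma\langle U_j+\beta V_j\rangle&\text{on }P_j\text{ and }Q_j,\\ \hat\gamma\langle U_l\mp\beta V_j\rangle&\text{on }R_{jl},\\ \hat\gamma^3&\text{for }u^0\text{ on }S_j,\\ \hat\gamma\beta\langle V_j\rangle-\hat\gamma^3&\text{for }1-u^1\text{ on }S_j.\end{cases}$$
Recall that $\mu$ is a fixed positive multiple of $\hat\gamma$ and that $2\beta H_j<H_l$. By (E.6), all these averages are positive for small $\hat\gamma$.

Fix any $\hat\gamma\le1/54$ small enough for this, and small enough that each $y_j$ still exceeds $1-\varepsilon$ and falls below $-1+\varepsilon$ on the orbit. Fix any $\gamma\le1$.

Take a compact neighborhood $\mathcal N$ of the orbit that is attracted uniformly. Time averages along solutions from $\mathcal N$ converge uniformly to the averages over the orbit. Hence there is a time $T$ such that every solution of (E.4) starting in $\mathcal N$ has these properties:

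- (a) It lies in the interior of $\mathcal N$ at time $T$.
- (b) It satisfies $\int_0^TZ\,d\tau\ge1$ for every dormant share.
- (c) Each $y_j$ exceeds $1-\varepsilon$ and falls below $-1+\varepsilon$ during $[0,T]$.

By compactness, (a) and (c) hold with uniform margins. Let $Y\subset(-1,1)^2$ be a compact set whose interior contains all these solution arcs.

### E.4 The dynamic follows the reduced system

Everything except $n$ is now fixed. The estimates below hold in the maximum norm as $n\to\infty$.

For a state, let $y_l$ be the mean of $\xi$ on $C_l$, and put
$$\rho=n\Pi\xi,\qquad\Delta=\rho-\rho^\circ(y).$$
Thus $x_i=1+y_l+\rho_i/n$ on $C_l$. The vector $\rho$ has mean zero on each convoy, and $\rho^\circ$ takes opposite values on $P_l$ and $Q_l$. Therefore $\Delta$ has mean $O(1/n)$ on each convoy.

Call a state *regular* if $y\in Y$, $\|\Delta\|_\infty\le n^{-1/2}$, and all dormant shares are at most $n^{-3}$. The following estimates are uniform over regular states.

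**Gaps.** The terms $y_j$ from $P_j$ and $Q_j$ cancel in $\chi_j^T\xi$, so
$$\chi_j^T\xi=(Ay)_j+\chi_j^T\rho/n+O(n^{-2}).$$
Moreover,
$$\beta\big(z_j+\chi_j^T\rho^\circ/n\big)=\beta(z_j+2\mu w_j-2\Lambda_j)+O(1/n)=\Lambda_j+O(1/n).$$
Substitution into (E.2) yields
$$ng(x)=G(y)+(I+\Xi)\Delta+O(1/n).\tag{E.7}$$

Up to $O(1/n)$, the entry $M_i=x_i(1-x_i/d_i)$ equals $M^1(y_l)$ on $Q_l$, $M^0(y_l)$ on the rest of $C_l$, and $1$ on $S_j$. To the same accuracy:

- $\Pi MG$ equals $U_l$ on $Q_l$ and $-U_l$ on the rest of $C_l$;
- $\chi_j^TMG/n$ equals $V_j$.

It follows that $(I-\hat\gamma DM)G=G'+O(1/n)$. Definition 2 gives $\pi^1=x-\hat\gamma Mg(x)+O(n^{-2})$, and so
$$ng(\pi^1)=G'(y)+(I-\hat\gamma DM)(I+\Xi)\Delta+O(1/n).\tag{E.8}$$
We have $\|\Xi\|_\infty\le1/8$ and $\|\hat\gamma DM\|_\infty\le6\hat\gamma\le1/9$. In both (E.7) and (E.8), the matrix acting on $\Delta$ is thus within $1/4$ of the identity.

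**One day.** In a pair of $C_l$, the active class has mass 2 and share $(1+y_l)/2+O(1/n)$. Put $a_l=\gamma(1-y_l^2)/2$. On $Y$, this number is at most 1 and is bounded away from 0. The first property of the table gives, for $i\in C_l$,
$$x_i^+-x_i=-\frac{a_l}n\big[\mu(y_l-w_l)+\Delta_i+\eta_i\big]+O(n^{-2}),\qquad\|\eta\|_\infty\le\tfrac14\|\Delta\|_\infty.\tag{E.9}$$
Put $\delta=\gamma\mu/(2n)$. Averaging (E.9) over the convoy gives
$$y_l^+=y_l+\delta\big[(1-y_l^2)(w_l-y_l)+O(n^{-1/2})\big].\tag{E.10}$$
Now subtract the convoy mean from (E.9) and multiply by $n$. Since $\rho^\circ(y^+)-\rho^\circ(y)=O(1/n)$, we find for large $n$ that
$$|\Delta_i^+|\le(1-a_l)|\Delta_i|+\frac{a_l}2\|\Delta\|_\infty+O(1/n)\le n^{-1/2}.\tag{E.11}$$
Finally, by Definition 2, (E.7) and (E.8), each positive dormant share $v$ satisfies
$$\ln v^+=\ln v-\frac{2\delta}\mu\big[Z(y)+O(n^{-1/2})\big].\tag{E.12}$$

**All days.** Let $\mathcal O$ be the set of interior states with $y\in\mathcal N$, $\|\Delta\|_\infty\le n^{-1/2}$, and all dormant shares at most $n^{-4}$. It has nonempty interior, because the choice $\rho=\Pi\rho^\circ(y)$ gives $\Delta=O(1/n)$.

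Start in $\mathcal O$ and run a block of $\lfloor T/\delta\rfloor$ days. As long as the state is regular:

- (E.10) is a perturbed Euler scheme, so by Gronwall's inequality $y$ stays within $O(n^{-1/2})$ of a solution of (E.4);
- (E.11) preserves the bound on $\Delta$;
- by (E.12), the dormant shares grow by at most a bounded factor, so they stay below $n^{-3}$.

By induction on the day, the state is regular throughout the block when $n$ is large. At the end of the block, (a) gives $y\in\mathcal N$. By (b) and (E.12), every dormant share is smaller than it was at the start. The state is therefore again in $\mathcal O$, and the argument repeats indefinitely.

By (c), in every block the flow $x_i$ of each convoy pair exceeds $2-\varepsilon$ and falls below $\varepsilon$. Such a pair has demand $2/p$ or $2/q$, which gives the stated amplitude. The convoys contain at least $4n$ pairs, and only $2n$ pairs lie outside them. ∎

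## Appendix F. Proof of Proposition 6

Replacing $c$ by $\bar Qc$ changes neither the dynamic nor the derivatives of $f$ along feasible directions, so we make this replacement. For a route vector $e$, let $\partial e=(e_r-e_s)$, indexed by ordered pairs of routes in the same OD pair. For such an array $v$ and a flow $y$, put $\|v\|_y^2=\sum_{r,s}y_rv_{rs}^2$. Let $\lambda=2R$.

If $0\le y_r\le\eta$ for all $r$, then $\|\partial e\|_y^2\le\eta\lambda\|e\|^2$. For any cost vector $c'$,
$$e^TF(y,c')=-\sum_{r,s}y_r[c_r'-c_s']_+(e_r-e_s).\tag{F.1}$$
The Cauchy–Schwarz inequality then gives
$$\|F(y,c')\|\le\sqrt{\eta\lambda}\,\big\|[\partial c']_+\big\|_y.\tag{F.2}$$

Put
$$a=\big\|[\partial c(x)]_+\big\|_x,\qquad b=\sqrt\lambda\,\max_k\|c(\pi^k)-c(x)\|.$$
By (F.2), $\|\pi^k-x\|\le\hat\gamma\sqrt\lambda(a+b)$. Hence $b\le\hat\gamma L'\lambda(a+b)\le(a+b)/4$, which gives $b\le a/3$.

Since $x_r^k\le p^k$, (F.2) and the Cauchy–Schwarz inequality also give
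$$\|x^+-x\|\le\gamma\sum_k\sqrt{p^k\lambda}\Big(\big\|[\partial c(x)]_+\big\|_{x^k}+\sqrt{p^k}\,b\Big)\le\gamma\sqrt\lambda(a+b).$$
All real $t$ and $\eta$ satisfy $t[t+\eta]_+\ge\frac12[t]_+^2-\frac12\eta^2$. Applied in (F.1), this yields $c(x)^T(x^+-x)\le-\frac\gamma2(a^2-b^2)$. Therefore
$$f(x^+)-f(x)\le-\frac49\gamma a^2+\frac{L'}2\gamma^2\lambda\cdot\frac{16}9a^2\le-\frac29\gamma a^2.$$
Since $f$ is bounded below, $a\to0$. The quantity $a$ is continuous on the compact feasible set and vanishes exactly at the DUE flows. The claim follows. ∎

## References

Arrow KJ, McManus M (1958) A note on dynamic stability. *Econometrica* 26(3):448–454.

Camerer CF, Ho TH, Chong JK (2004) A cognitive hierarchy model of games. *Quarterly Journal of Economics* 119(3):861–898.

Chicone C (2006) *Ordinary Differential Equations with Applications*, 2nd ed. (Springer).

Chotibut T, Falniowski F, Misiurewicz M, Piliouras G (2020) The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*. arXiv:1906.02486.

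Elaydi S (2005) *An Introduction to Difference Equations*, 3rd ed. (Springer).

Englert M, Franke T, Olbrich L (2010) Sensitivity of Wardrop equilibria. *Theory of Computing Systems* 47(1):3–14.

Friesz TL, Bernstein D, Mehta NJ, Tobin RL, Ganjalizadeh S (1994) Day-to-day dynamic network disequilibria and idealized traveler information systems. *Operations Research* 42(6):1120–1136.

Ghosh A (2026) Continuous best-response dynamics in concave games. arXiv:2612.39751.

He X, Liu HX (2012) Modeling the day-to-day traffic evolution process after an unexpected network disruption. *Transportation Research Part B* 46(1):50–71.

He X, Peeta S (2016) A marginal utility day-to-day traffic evolution model based on one-step strategic thinking. *Transportation Research Part B* 84:237–255.

Hofbauer J, Sigmund K (1998) *Evolutionary Games and Population Dynamics* (Cambridge University Press).

Jin WL (2007) A dynamical system model of the traffic assignment problem. *Transportation Research Part B* 41(1):32–48.

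Li J, Wang Q, Feng L, Xie J, Nie Y (2024) A day-to-day dynamical approach to the most likely user equilibrium problem. *Transportation Science* 58(6):1193–1213.

Li J, Wang Z, Nie Y (2023) Wardrop equilibrium can be boundedly rational: A new behavioral theory of route choice. arXiv:2304.02500.

Nemirovski A (2004) Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* 15(1):229–251.

Palaiopanos G, Panageas I, Piliouras G (2017) Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*. arXiv:1703.01138.

Piliouras G, Gemp I, Liu S, Marris L (2026) Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

Pontryagin LS (1934) On dynamical systems close to Hamiltonian ones. *Zh. Eksp. Teor. Fiz.* 4.

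Sandholm WH (2010) *Population Games and Evolutionary Dynamics* (MIT Press).

Schuster P, Sigmund K, Hofbauer J, Gottlieb R, Merz P (1981) Selfregulation of behaviour in animal societies III: Games between two populations with selfinteraction. *Biological Cybernetics* 40:17–25.

Shen M, Xiao F, Gu W, Ye H (2025) Cognitive hierarchy in day-to-day network flow dynamics. *Transportation Science* 59(5). arXiv:2409.11908.

Smith MJ (1984) The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov. *Transportation Science* 18(3):245–252.

Tikhonov AN (1952) Systems of differential equations containing small parameters in the derivatives. *Matematicheskii Sbornik* 31(73):575–586.
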